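# Mean Shift Splits Clusters at the Rule-of-Thumb Bandwidth: A Limit Theory with Directional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean shift clustering on the $q$-dimensional sphere is commonly run with a bandwidth $h$ of order $n^{-1/(q+4)}$, whereas its consistency theory requires a larger one. This paper determines what the algorithm returns at and below that order. At the order itself, the estimated partition converges in law to a random refinement of the population partition. For a generic density, each population cluster is independently either recovered or cut into exactly two parts of positive mass. Both outcomes have positive probability, and the cut follows a deterministic hypersurface. For smaller bandwidths and compactly supported kernels, the iterations stop on a sphere of explicit radius around each mode, in a direction determined by the starting point. For these kernels, throughout the range in which the gradient is estimated uniformly consistently, mean shift clustering is consistent if and only if $nh^{q+4}\to\infty$. We also find the tolerance at which end points must be merged to restore consistency.

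## 1. Introduction

Directional data, such as the positions of galaxies, earthquakes or craters, are observations on the unit sphere $\Omega_q\subset\mathbb R^{q+1}$. They can be clustered by moving each point uphill on a kernel density estimator (KDE) with the mean shift algorithm and grouping the points that stop at the same place. The target is the partition of $\Omega_q$ into the basins of attraction of the true modes.

Zhang and Chen (2021) developed a learning theory for this procedure. Their bound on the probability of finding the wrong number of modes tends to zero when $nh^{q+4}\to\infty$. The default bandwidth in their experiments is the rule of thumb of García-Portugués (2013), for which $nh^{q+4}$ has a finite limit. The same holds for every selector that is asymptotically equivalent to the minimizer of the mean integrated squared error. The procedure is therefore analyzed in one regime and used in another.

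At this bandwidth a KDE can have several modes within distance $O(h)$ of a true mode. That fact does not settle the clustering problem, because the extra modes might attract a vanishing fraction of the data. We show that they change the partition on a set of positive mass, and we identify the change.

***Notation.*** We write $|\cdot|$ for Euclidean and operator norms. The Riemannian gradient and Hessian are $\mathtt{grad}$ and $\mathcal H$. The exponential map at $m$ and its inverse are $\mathtt{Exp}_m$ and $\mathtt{Log}_m$, and tangent spaces are identified with $\mathbb R^q$. Constants $c,C>0$ do not depend on $n$. The abbreviation w.h.p. means "with probability tending to one". Throughout, $q\ge2$ and $\tau_n=nh_n^{q+4}$.

***Main results.***

1. When $\tau_n\to\tau\in(0,\infty)$, we obtain the limit law of the whole partition (Theorems 2 and 3). The von Mises kernel and data-driven bandwidths are covered.
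2. Generically, each cluster is cut in two along the strong stable manifold of its mode, with a limiting probability strictly between zero and one (Corollary 4). In particular, the rule of thumb is inconsistent for clustering.
3. When $\tau_n\to0$ and the kernel has compact support, we locate the end point of almost every trajectory, with the exact constant (Theorem 5).
4. We give a necessary and sufficient bandwidth condition for consistency, and sharp thresholds for merging end points (Theorem 6).

***Related work.*** Mean shift is due to Fukunaga and Hostetler (1975), and its directional version to Oba et al. (2005). Chacón (2015) formalized the population target. Euclidean consistency results were proved by Azizyan et al. (2015), Arias-Castro et al. (2016), Chen et al. (2017) and Arias-Castro and Qiao (2022). They identify estimated clusters with true clusters through a consistent Hessian estimate. Casa et al. (2020) expanded the clustering risk on the line, and Arias-Castro and Qiao (2026) derived the weak limit of a gradient line on a bounded time interval. Both assume $nh^{d+4}/\log n\to\infty$ in dimension $d$. The sufficiency of $\tau_n\to\infty$ in Theorem 6 is thus essentially known. Our contribution concerns the other two regimes.

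The closest work in those regimes counts modes (Mammen et al., 1992; Konakov and Mammen, 1997; Hall and York, 2001). The local approximation of a KDE by a quadratic plus a Gaussian field comes from that literature. For clustering, one must also find which modes are reached by trajectories that start infinitely far away on the local scale. Generically these trajectories collapse onto two curves, so results on avoiding saddles from almost every starting point (Lee et al., 2016) do not apply. Our proofs adapt three classical ideas: averaging a random field along a fast trajectory (Kesten and Papanicolaou, 1979), the perturbation integral of Melnikov (1963), and planting traps in a random environment (Sznitman, 2000).

***Outline.*** Section 2 describes the algorithm and the population flow. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2. Preliminaries

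### 2.1 Mean Shift Clustering with Directional Data

Let $X_1,\dots,X_n$ be independent with law $P$ and density $f$ on $\Omega_q$. The directional KDE is
$$\hat f_h(y)=\frac{c_h}{n}\sum_{i=1}^nL\Big(\frac{1-y^TX_i}{h^2}\Big),\tag{1}$$
where $c_h\asymp h^{-q}$ normalizes the integral. With $\nabla$ the gradient in $\mathbb R^{q+1}$, the directional mean shift iteration started at $x$ is
$$y_0=x,\qquad y_{s+1}=\nabla\hat f_h(y_s)/|\nabla\hat f_h(y_s)|.\tag{2}$$
We put $y_{s+1}=y_s$ if the denominator vanishes. The *end point* $\hat m(x)$ is the lexicographically first accumulation point of $(y_s)$. Our results hold for any other measurable choice.

Let $\varphi_t$ be the flow of $\mathtt{grad}\,f$. For a Morse density, the basins $B_1,\dots,B_K$ of the modes $m_1,\dots,m_K$ are open and cover $\Omega_q$ up to a null set. Write $m(x)=m_k$ on $B_k$. We use the misclassification rate and a pairwise loss:
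$$\begin{aligned}\mathrm{Err}_n&=1-\sup_{z_1,\dots,z_K\text{ distinct}}\ \sum_kP\{x\in B_k:\hat m(x)=z_k\},\\ \mathcal L_n(\delta)&=(P\otimes P)\big\{(x,x'):\mathbf 1[\,|\hat m(x)-\hat m(x')|\le\delta\,]\ne\mathbf 1[m(x)=m(x')]\big\}.\end{aligned}\tag{3}$$
Here $\delta\ge0$ is a tolerance for merging end points, and $\mathcal L_n(0)$ is one minus the Rand index.

### 2.2 Arrival Directions of the Gradient Flow

Let $\Lambda_k=-\mathcal Hf(m_k)$. Denote its smallest eigenvalue by $\mu_k>0$ and the corresponding eigenspace by $E_k$. The next lemma is a standard fact from dynamical systems.

**Lemma 1.** *Let $f$ be a $C^3$ Morse function. For $x\in B_k$, the limit*
$$\xi(x)=\lim_{t\to\infty}e^{\mu_kt}\,\mathtt{Log}_{m_k}\varphi_t(x)\tag{4}$$
*exists. It defines a $C^1$ submersion $\xi:B_k\to E_k$ with $\xi(m_k)=0$.*

The null set $\{\xi=0\}$ is the *strong stable manifold* of $m_k$. Outside it, we call $\theta(x)=\xi(x)/|\xi(x)|$ the *arrival direction* of $x$. Since $\xi$ is a submersion, every nonempty open set of unit vectors of $E_k$ is attained on a set of positive measure.

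The generic case is $\dim E_k=1$. There are then two arrival directions, and the strong stable manifold is a hypersurface that divides $B_k$ into two nonempty open sets $B_k^+$ and $B_k^-$.

## 3. Statistical Learning Theory of Directional Mean Shift Clustering

### 3.1 Assumptions

- **(D)** The density $f$ is a positive $C^3$ Morse function.
- **(L1)** The kernel $L:[0,\infty)\to[0,\infty)$ is smooth and nonincreasing with $L(0)>0$. The function $L$ and each of its derivatives decay exponentially.
- **(L2)** The kernel $L$ has compact support.
- **(H)** $h_n\to0$ and $nh_n^{q+2}/|\log h_n|\to\infty$.

The von Mises kernel $L(r)=e^{-r}$ satisfies (L1). Condition (L2) is used only when $\tau_n\to0$. Condition (H) is the one under which Zhang and Chen (2021, Theorem 4) prove uniform consistency of the gradient. It holds whenever $h_n\to0$ and $\liminf\tau_n>0$.

Let $\Phi$ be the probability density on $\mathbb R^q$ proportional to $L(|u|^2/2)$, and put $\sigma^2=\int(\partial_1\Phi)^2$. Let $Z$ be the convolution of $\Phi$ with Gaussian white noise. It is a smooth stationary field with covariance $\Phi*\Phi$.

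### 3.2 The Limiting Landscape

Fix $b\ge0$ and a positive definite matrix $\Lambda$ with smallest eigenvalue $\mu$ and corresponding eigenspace $E$. Define
$$V(u)=-\tfrac12u^T\Lambda u+bZ(u).\tag{5}$$
For a unit vector $\theta\in E$, an *entrance solution in direction $\theta$* is a solution $\gamma:\mathbb R\to\mathbb R^q$ of $\gamma'=\nabla V(\gamma)$ with $e^{\mu t}\gamma(t)\to\theta$ as $t\to-\infty$.

**Theorem 2.**

*(a) Almost surely, $V$ has finitely many critical points, all nondegenerate, and there is exactly one entrance solution in each direction $\theta$. It converges to a critical point $U(\theta)$ as $t\to\infty$.*

*(b) For each fixed $\theta$, the point $U(\theta)$ is almost surely a local maximum.*

*(c) Let $b>0$. With positive probability, $U$ is constant. For any distinct directions $\theta_1,\dots,\theta_N$ and any $D>0$, there are neighborhoods $\Theta_i$ of $\theta_i$ such that, with positive probability, the sets $U(\Theta_i)$ are at mutual distance greater than $D$.*

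The proof is in Appendix A.3.

### 3.3 Clustering at the Critical Bandwidth

For $\tau\in(0,\infty]$, let $V_1,\dots,V_K$ be independent fields of the form (5), with $\Lambda=\Lambda_k$ and $b=\sqrt{f(m_k)/\tau}$. Let $U_k$ be their end point maps. For each local maximum $u$ of $V_k$, put
$$B_{k,u}=\{x\in B_k:U_k(\theta(x))=u\}.$$

**Theorem 3 (Limit Law of the Partition).** *Assume (D) and (L1). Let $h_n\to0$ and $\tau_n\to\tau\in(0,\infty]$. Run (2) with a possibly data-dependent bandwidth $\hat h$ such that $\hat h/h_n\to1$ in probability. Then the samples, one for each $n$, and the fields $V_k$ can be realized on one probability space so that the following holds almost surely.*

*(a) For each local maximum $u$ of $V_k$ and all large $n$, the KDE has a local mode $\hat m_{k,u}$, and $h_n^{-1}\mathtt{Log}_{m_k}\hat m_{k,u}\to u$.*

*(b) The sets $B_{k,u}$ partition $\Omega_q$ up to a null set. For each $x\in B_{k,u}$ and all large $n$, the iteration started at $x$ converges to $\hat m_{k,u}$.*

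*Consequently,*
$$\mathrm{Err}_n\xrightarrow{d}1-\sum_k\max_uP(B_{k,u}),\qquad \mathcal L_n(0)\xrightarrow{d}\sum_k\Big[P(B_k)^2-\sum_uP(B_{k,u})^2\Big].$$

**Corollary 4 (Splitting in Two).** *Suppose in addition that $\tau<\infty$ and that $\dim E_k=1$ for every $k$. There are independent Bernoulli variables $I_k$, with parameters $p_k\in(0,1)$, such that the limiting partition contains $B_k$ if $I_k=0$, and contains $B_k^+$ and $B_k^-$ if $I_k=1$. In particular,*
$$\mathrm{Err}_n\xrightarrow{d}\sum_kI_k\min\{P(B_k^+),P(B_k^-)\}.$$

Both results are proved in Appendix A.4. However many modes the KDE has near $m_k$, at most two of them attract a nonvanishing mass. The location of the cut depends only on $f$. The kernel and $\tau$ affect only the probability that the cut is made.

The rule of thumb has the form $c(\hat\nu)n^{-1/(q+4)}$, where $c$ is positive and continuous on $(0,\infty)$. The estimated concentration $\hat\nu$ converges to a positive finite limit whenever $\mathbb EX_1\neq0$, so Theorem 3 applies with $\tau<\infty$.

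Clustering fails even for a single von Mises-Fisher density, for which the rule is designed. There $E_1$ is the whole tangent space, and the limiting clusters are unions of meridians through the mode. By Theorem 2(c), for every $N$, the limit has at least $N$ clusters of positive mass with positive probability.

### 3.4 Clustering below the Critical Bandwidth

When $\tau_n\to0$, the end points become deterministic to first order. Define
$$r_{n,k}=\frac{\sigma}{\mu_k}\sqrt{\frac{f(m_k)\log(1/\tau_n)}{nh_n^{q+2}}}.\tag{6}$$

**Theorem 5 (Trapping Radius).** *Assume (D), (L1), (L2) and (H), and let $\tau_n\to0$. Run (2) with bandwidth $h_n$. For every $x\in B_k$ with $\xi(x)\ne0$,*
$$r_{n,k}^{-1}\,\mathtt{Log}_{m_k}\hat m(x)\longrightarrow\theta(x)\quad\text{in probability.}$$

The proof is in Appendix A.5. If $\dim E_k=1$, the end points gather in two clumps on opposite sides of $m_k$, fed by $B_k^+$ and $B_k^-$. If $\dim E_k\ge2$ for all $k$, almost every two points in a basin have different arrival directions. The largest estimated cluster then has mass $o_P(1)$, and $\mathrm{Err}_n\to1$ in probability.

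When $\tau_n$ is a positive power of $h_n$, the radius (6) has order $\sqrt{|\log h_n|/(nh_n^{q+2})}$. This is the stochastic term in the bound of Zhang and Chen (2021, Theorem 12) for gradient ascent. The error of mean shift has exactly this order, including the logarithm.

### 3.5 Clustering Consistency

**Theorem 6.** *Assume (D), (L1) and (H). If $\liminf\tau_n=0$, assume also (L2). Run (2) with bandwidth $h_n$, and let $\delta_n\to0$ be deterministic tolerances.*

*(a) $\mathcal L_n(0)\to0$ in probability if and only if $nh_n^{q+4}\to\infty$.*

*(b) If $\tau_n\to\tau\in(0,\infty)$, then $\mathcal L_n(\delta_n)\to0$ in probability if and only if $\delta_n/h_n\to\infty$.*

*(c) Let $\tau_n\to0$ and $r_n=\max_kr_{n,k}$. Then $\mathcal L_n(\delta_n)\to0$ in probability if $\liminf\delta_n/r_n>2$, and this convergence fails if $\liminf\delta_n/r_n<2$.*

The proof is in Appendix A.6. At the critical bandwidth, merging end points within a fixed multiple of $h_n$ does not repair the method. Any slowly diverging multiple does.

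## 4. Conclusion

The condition $nh^{q+4}\to\infty$ is the exact boundary of consistency for mean shift clustering in the setting of Theorem 6. When it fails, the algorithm separates points according to the direction from which the population flow reaches their mode. Two questions are left open.

- **Kernels with unbounded support.** Theorem 5 is not proved for the von Mises kernel. Our argument uses the exact independence between a trajectory and the observations ahead of it.
- **Fine structure of the clumps.** When $\tau_n\to0$ and $\dim E_k=1$, we do not determine how many distinct end points of nonvanishing mass each clump contains.

## Appendix A. Proofs of Lemmas and Theorems

We drop the index $k$ when working near one mode. We write $h=h_n$, $a=\tau_n^{-1/2}$ and $\beta=1/10$.

### A.1 Proof of Lemma 1

In normal coordinates the flow is $z'=-\Lambda z+N(z)$, with $|N(z)|\le C|z|^2$ and $|DN(z)|\le C|z|$. For small $z_0$, Grönwall's inequality first gives $|z(t)|\le|z_0|e^{-\mu t/2}$. A second application gives $|z(t)|\le C|z_0|e^{-\mu t}$ and $|\partial z(t)/\partial z_0|\le Ce^{-\mu t}$. Now
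$$e^{\mu t}z(t)=e^{-(\Lambda-\mu)t}z_0+\int_0^te^{-(\Lambda-\mu)(t-s)}e^{\mu s}N(z(s))\,ds.$$
The integrand and its derivative in $z_0$ are bounded by $C|z_0|e^{-\mu s}$. Also $e^{-(\Lambda-\mu)t}$ tends to the orthogonal projection onto $E$. Hence the limit exists in $C^1$ near $m$, takes values in $E$, and has this projection as its derivative at $m$. The identity $\xi=e^{\mu t}\,\xi\circ\varphi_t$ extends the conclusion to the basin. ∎

### A.2 Auxiliary Results

This subsection assumes (D), (L1) and (H). Let $P_n=n^{-1}\sum_i\delta_{X_i}$. For a base point $m$, a Borel set $Q\subset\Omega_q$ and $\alpha\in[1/2,2]$, define
$$Z_n^Q(u,\alpha)=\sqrt{nh^q}\,c_{\alpha h}\int_QL\Big(\frac{1-\mathtt{Exp}_m(hu)^Tz}{\alpha^2h^2}\Big)(P_n-P)(dz).$$
We omit $Q$ when $Q=\Omega_q$, and omit $\alpha$ when $\alpha h$ is the bandwidth in use. At the point $\mathtt{Exp}_m(hu)$, the centered KDE equals $h^2aZ_n(u)$.

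If $hu\to0$, then
$$h^qc_h\,L\Big(\frac{1-\mathtt{Exp}_m(h(u+w))^T\mathtt{Exp}_m(h(u+z))}{h^2}\Big)\longrightarrow\Phi(w-z).\tag{7}$$
The convergence is locally uniform, includes all derivatives in $w$, and is dominated by a Gaussian function of $z$ on the chart. Hence, for $\alpha=1$, the covariances of $Z_n(u+\cdot)$ and its derivatives converge to those of $\sqrt{f(m)}\,Z$.

**Lemma 7.** *Uniformly in $m$, $Q$ and unit balls $D\subset\{|u|\le3/h\}$,*
$$\mathbb P\big(\|Z_n^Q\|_{C^4(D\times[1/2,2])}>t\big)\le2e^{-ct^2},\qquad0\le t\le\sqrt{nh^q}.\tag{8}$$
*The same holds for a Poisson sample with intensity at most $2nf$, if the field is centered at its mean.*

*Proof.* On the sphere, $1-y^Tz=|y-z|^2/2$. The map $u\mapsto\mathtt{Exp}_m(hu)/h$ has bounded derivatives of each positive order. Thus each derivative in $(u,\alpha)$ of the $i$th uncentered summand is at most $C(nh^q)^{-1/2}\exp(-c|\mathtt{Exp}_m(hu)-X_i|^2/h^2)$.

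Work in a Sobolev Hilbert space that embeds in $C^4(D\times[1/2,2])$. The centered summands have norms at most $b_0=C(nh^q)^{-1/2}$, and their second moments sum to at most a constant $b_1$. The Hilbert space Bernstein inequality (Pinelis, 1994) bounds the probability that the norm of the sum exceeds $t$ by $2\exp\{-t^2/(2b_1+2b_0t/3)\}$. This gives (8). A Poisson sum is a limit in law of sums of independently thinned terms, which satisfy the same bounds. ∎

**Lemma 8.** *There is an event of probability tending to one on which the following holds for all bandwidths $\alpha h$ with $\alpha\in[1/2,2]$. We have $\sup|\hat f-f|=o(1)$. The geodesic polygon through the iterates (2) has a parametrization $y(t)$, $t\ge0$, with these properties.*

*(a) $\hat f(y(t))$ is nondecreasing, and every accumulation point of $y$ is a critical point of $\hat f$.*

*(b) $y(t)=\varphi_t(x)+o(1)$ uniformly on bounded time intervals.*

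*(c) Within distance one of a mode $m$, the curve $u=h^{-1}\mathtt{Log}_m\,y$ satisfies*
$$u'=-\Lambda u+a\nabla Z_n(u)+O\big(h(1+|u|^2+a|\nabla Z_n(u)|)\big).\tag{9}$$
*In these coordinates, the vector field $\mathtt{grad}\,\hat f$ has the same expansion.*

*Proof.* The smoothing operator $f\mapsto\mathbb E\hat f$ commutes with rotations. Its error is $O(h)$ on $C^1$ functions and, by symmetry, $O(h^2)$ on $C^2$ functions. Apply this to the derivatives of $f$ along rotation fields. The biases of $\hat f$ and its gradient are then $O(h^2)$, and the bias of its Hessian is $O(h)$.

Use (8) with $t=C\sqrt{|\log h|}$ on $O(h^{-q})$ balls. By (H), w.h.p.,
$$\sup|\hat f-f|+\sup|\mathtt{grad}\,\hat f-\mathtt{grad}\,f|+h\sup|\mathcal H\hat f|=o(1).$$
The same concentration argument applies to
$$(\alpha h)^2\,y^T\nabla\hat f(y)=-\frac{c_{\alpha h}}n\sum_i(y^TX_i)\,L'\Big(\frac{1-y^TX_i}{\alpha^2h^2}\Big),$$
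whose mean converges uniformly to a positive multiple of $f(y)$. Hence $y^T\nabla\hat f(y)\asymp h^{-2}$ uniformly, w.h.p.

A step of (2) follows the great circle in the direction $\mathtt{grad}\,\hat f(y_s)$, through the angle $\arctan(|\mathtt{grad}\,\hat f(y_s)|/y_s^T\nabla\hat f(y_s))$. Thus $y_{s+1}=\mathtt{Exp}_{y_s}(\eta_s\,\mathtt{grad}\,\hat f(y_s))$ with $\eta_s\asymp h^2$. Traverse this arc in time $\eta_s$. Since $\eta_s\sup|\mathcal H\hat f|=o(h)$,
$$|y'(t)-\mathtt{grad}\,\hat f(y(t))|\le h\,|\mathtt{grad}\,\hat f(y(t))|.$$
Hence $\hat f(y(t))$ is nondecreasing and $\int_0^\infty|\mathtt{grad}\,\hat f(y(t))|^2dt<\infty$. The integrand is Lipschitz, so it tends to zero. This proves (a). Grönwall's inequality gives (b). Part (c) follows from Taylor's formula, the bias bound, and the expansion $I+O(h^2|u|^2)$ of the metric in normal coordinates. ∎

**Lemma 9 (Funnel).** *Let $\theta\in E$ be a unit vector, $M\ge1$ and $\rho\ge0$. There are $C_1,S_0>0$, depending only on $M$ and $\mu$, with the following property. Suppose that a curve $w$ on $[t_0,-S_0]$ satisfies*
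$$|w'+\Lambda w|\le M(1+|w|)^\beta+\rho|w|^2$$
*as long as $|w|\le2e^{-\mu t_0}$. Suppose also that $\varepsilon_0:=|e^{\mu t_0}w(t_0)-\theta|+4\rho e^{-\mu t_0}/\mu\le1/4$. Then*
$$|e^{\mu t}w(t)-\theta|\le\varepsilon_0+C_1e^{(1-\beta)\mu t}\le\tfrac12,\qquad t_0\le t\le-S_0.\tag{10}$$

*Proof.* Put $\tilde w=e^{\mu t}w$. As long as $|\tilde w|\le2$,
$$|(\tilde w-\theta)'+(\Lambda-\mu)(\tilde w-\theta)|\le3Me^{(1-\beta)\mu t}+4\rho e^{-\mu t}.$$
The matrix $\Lambda-\mu$ is positive semidefinite, so integration gives the first inequality with $C_1=3M/((1-\beta)\mu)$. Choose $S_0$ with $C_1e^{-(1-\beta)\mu S_0}\le1/4$. Then $|\tilde w|$ never reaches $2$. ∎

We apply Lemma 9 to mean shift at a spatial scale $r\to0$. Set
$$t_r=\mu^{-1}\log(|\xi(x)|/r),\qquad w(t)=r^{-1}\mathtt{Log}_m\,y(t_r+t).\tag{11}$$
In both applications $\rho=Mr$. With $t_0=T-t_r$,
$$\varepsilon_0=\Big|\frac{e^{\mu T}\mathtt{Log}_m\,y(T)}{|\xi(x)|}-\theta(x)\Big|+\frac{4M|\xi(x)|}{\mu}e^{-\mu T}.$$
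By Lemmas 1 and 8(b), $\varepsilon_0$ is arbitrarily small when first $T$ and then $n$ is large.

### A.3 Proof of Theorem 2

For $b=0$ we have $\gamma(t)=e^{-\mu t}\theta$ and $U\equiv0$. Assume $b>0$.

Let $\mathbb B$ be the space of $C^3$ functions $G$ on $\mathbb R^q$ with $\nabla^jG(u)=o(|u|^\beta)$ at infinity for $0\le j\le3$. Give it the norm $\max_j\sup_u|\nabla^jG(u)|/(1+|u|)^\beta$. This is a separable Banach space in which $C_c^\infty$ is dense. Gaussian tails on unit cubes and the Borel-Cantelli lemma show that $Z\in\mathbb B$ almost surely.

The Fourier transform of $\Phi$ is real analytic and equals one at the origin, so it is nonzero almost everywhere. Hence $\{\Phi*\phi:\phi\in C_c^\infty\}$ has trivial orthogonal complement in every Sobolev space $H^l(\mathbb R^q)$. Fix a countable subset $\mathcal G$ of this family that is dense in $H^l$ for some $l>3+q/2$.

Each $g\in\mathcal G$ lies in the Cameron-Martin space of $Z$. The support of a centered Gaussian measure is the closure of that space (Bogachev, 1998), so $bZ$ has full support in $\mathbb B$. Moreover, $bZ$ is the sum of a nondegenerate Gaussian multiple of $g$ and an independent field. Therefore a Borel set that meets every line parallel to $g$ in a countable set has probability zero.

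For $G\in\mathbb B$, write $V_G(u)=-\frac12u^T\Lambda u+G(u)$. Letting $t_0\to-\infty$ in Lemma 9 shows that every entrance solution satisfies
$$|\gamma(t)-e^{-\mu t}\theta|\le C_1e^{-\beta\mu t},\qquad t\le-S_0.\tag{12}$$
The constants depend only on $\mu$ and a bound for $\sup|\nabla G|/(1+|u|)^\beta$. Entrance solutions exist: start at $e^{\mu N}\theta$ at time $-N$, and use Lemma 9 and the Arzelà-Ascoli theorem. They are bounded as $t\to\infty$, because $u^T\nabla V_G(u)<0$ for large $|u|$.

Call $G\in\mathbb B$ *regular* if, as $R\to\infty$ through the integers,
$$\sup_{|u|\le R,\ |e|=1}\Big|R^{-1/3}\int_0^{R^{1/3}}\nabla^2G(u-se)\,ds\Big|\longrightarrow0.\tag{13}$$
Functions in $C_c^\infty$ are regular. So is $Z$, almost surely. Indeed, each entry of the average is a centered Gaussian with variance $O(R^{-1/3})$. By Borel-Cantelli, the entries are eventually at most $R^{-1/10}$ on a net of mesh $1/R$ in $(u,e)$. Between net points they vary by $O(R^{\beta-2/3})$.

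**Lemma 10.** *Let $G$ be regular. Then $V_G$ has a unique entrance solution $\gamma$ in direction $\theta$. The equation $\zeta'=\nabla^2V_G(\gamma)\zeta$ has no nonzero solution bounded at $-\infty$. If $g\in\mathbb B$ has $\|\nabla g\|_\infty\le1$ and $\gamma^g$ is an entrance solution of $V_{G+g}$ in direction $\theta$, then*
$$\sup_{t\le T}|\gamma^g(t)-\gamma(t)|\le C_T\|\nabla g\|_\infty$$
*for every $T$, with $C_T$ independent of $g$.*

*Proof.* Let $\gamma$ be any entrance solution, and put $d=\gamma^g-\gamma$ and $z_s=\gamma+sd$. Then
$$d'=(-\Lambda+J(t))\,d+\nabla g(\gamma^g),\qquad J(t)=\int_0^1\nabla^2G(z_s(t))\,ds.$$
Let $\Gamma(t,t')$ be the propagator of the homogeneous equation.

For very negative $t$, set $R=\lceil2e^{-\mu t}\rceil$ and $\Delta=R^{1/3}e^{\mu t}/\mu\asymp R^{-2/3}$. By (12), on $[t,t+\Delta]$ we have $|z_s|\le R$ and $z_s'=-\mu e^{-\mu t}\theta+O(R^{1/3})$. So $z_s$ stays within $O(R^{-1/3})$ of a uniform motion along a segment of length $R^{1/3}$. Since $|\nabla^3G|=O(R^\beta)$ there, (13) gives $\int_t^{t+\Delta}J=o(\Delta)$. Also $|J|=O(R^\beta)$. Therefore
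$$\Gamma(t+\Delta,t)=I-\Delta\Lambda+o(\Delta)+O(\Delta^2R^{2\beta}),$$
which has norm at most $e^{-\mu\Delta/2}$. Over part of such a window the norm is at most $2$.

Concatenating windows gives $|\Gamma(t,t')|\le3e^{-\mu(t-t')/2}$ for $t'\le t\le t_1$, where $t_1$ does not depend on $g$. By (12), $d(t')=O(e^{-\beta\mu t'})$, and so $\Gamma(t,t')d(t')\to0$ as $t'\to-\infty$. Variation of constants yields $|d(t)|\le6\|\nabla g\|_\infty/\mu$ for $t\le t_1$. Grönwall's inequality extends the bound to time $T$.

The case $g=0$ gives uniqueness. In that case $\Gamma$ is the propagator of the linearized equation, and its decay gives the second assertion. ∎

**Statement (a).** A $C^2$ random map from $\mathbb R^q$ to $\mathbb R^q$ with uniformly bounded one-point densities almost surely has no degenerate zero (Azaïs and Wschebor, 2009, Proposition 6.5). This applies to $\nabla V(u)\sim N(-\Lambda u,b^2\sigma^2I)$. The critical points lie in a bounded set, so they are finite in number, and each forward-bounded gradient trajectory converges to one of them. Lemma 10 completes the proof.

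**Statement (b).** Fix $\theta$. Let $T$ be an integer and $D$ a closed ball with rational center and radius. Let $\mathcal N_{T,D}$ be the set of $G\in\mathbb B$ for which some entrance solution stays in $D$ on $[T,\infty)$. It is closed, by (12) and Arzelà-Ascoli. For $g\in\mathcal G$, put
$$\mathcal N_{T,D,g}=\{G\in\mathcal N_{T,D}:\ G+\varepsilon g\notin\mathcal N_{T,D}\text{ for all sufficiently small }\varepsilon\ne0\}.$$
This Borel set meets each line parallel to $g$ in isolated points, so it is null.

Now let $G$ be smooth and regular. Suppose that its entrance solution $\gamma$ converges to a nondegenerate critical point $p$ that is not a maximum. It suffices to show that $G$ belongs to one of these countably many null sets.

Let $H=\nabla^2V_G(p)$, let $\lambda$ be the smallest modulus of its eigenvalues, and let $\Pi$ project onto its negative eigenspaces. Choose $D$, with $p$ in its interior, on which $|\nabla^2V_G-H|\le\lambda/4$. Choose $T$ with $\gamma([T,\infty))\subset D$. Any bounded solution on $[T,\infty)$ of $d'=(H+J(t))d+e(t)$ with $|J|\le\lambda/4$ satisfies
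$$\sup|d|\le2|\Pi d(T)|+(4/\lambda)\sup|e|.\tag{14}$$
To see this, integrate $\Pi d$ forward from $T$ and $(I-\Pi)d$ backward from infinity. This bounds $\sup|d|$ by $|\Pi d(T)|+(2/\lambda)\sup|Jd+e|$.

Suppose that $G\notin\mathcal N_{T,D,g}$ for every $g\in\mathcal G$. For each $g$, there are then nonzero $\varepsilon_j\to0$ and entrance solutions $\gamma^{\varepsilon_jg}$ that stay in $D$ after time $T$. By Lemma 10 and (14), the quotients $(\gamma^{\varepsilon_jg}-\gamma)/\varepsilon_j$ are bounded on $\mathbb R$ by $C\|\nabla g\|_\infty$, with $C$ independent of $g$. A subsequence converges locally uniformly to a solution of
$$\zeta'=\nabla^2V_G(\gamma)\zeta+\nabla g(\gamma),\qquad\sup_{\mathbb R}|\zeta|\le C\|\nabla g\|_\infty.\tag{15}$$
By the density of $\mathcal G$ and another passage to the limit, (15) is solvable for every $g\in C_c^\infty$. We construct a $g$ for which it is not.

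By (14), the homogeneous solutions bounded at $+\infty$ form a space of dimension at most $\operatorname{rank}\Pi<q$. This space contains $\gamma'$. Choose a nonzero solution $\psi$ of $\psi'=-\nabla^2V_G(\gamma)\psi$ that is orthogonal to all of them at time $T$, and hence at all times. In particular $\psi\perp\gamma'$.

Let $\omega\ge0$ be a nonzero smooth function with compact support in $(T-2,T-1)$. In a thin tubular neighborhood of this arc of $\gamma$, define $g(\gamma(t)+z)=\omega(t)\psi(t)^Tz$ for $z\perp\gamma'(t)$, and cut off smoothly in $z$. The support can be made to miss the rest of $\gamma$, since $V_G$ increases strictly along $\gamma$. Then $\nabla g(\gamma(t))=\omega(t)\psi(t)$ for all $t$.

A solution of (15) vanishes for $t\le T-2$, by Lemma 10. It is a bounded homogeneous solution for $t\ge T$, so $\psi(T)^T\zeta(T)=0$. But $(\psi^T\zeta)'=\omega|\psi|^2$ has a positive integral. This contradiction proves (b).

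**Statement (c).** If $G$ has small norm, all critical points of $V_G$ lie in the unit ball, where $V_G$ is strictly concave. So $U$ is constant with positive probability.

For the second claim, take $R$ so large that the points $R\theta_i$ are more than $D+2$ apart, and each is at distance more than one from the rays in the other directions. Let $G_0(u)=\sum_i\vartheta(|u-R\theta_i|)$. Here $\vartheta$ is smooth, nonincreasing and supported in $[0,1)$, with $\vartheta'(r)=-\kappa r$ on $[0,1/2]$ for some $\kappa>2\mu R$. The entrance solution of $V_{G_0}$ in direction $\theta_i$ runs along its ray. It converges to the nondegenerate maximum $\kappa R\theta_i/(\kappa+\mu)$, which is within $1/2$ of $R\theta_i$.

As $G\to G_0$ in $\mathbb B$ and $\theta\to\theta_i$, entrance solutions converge locally uniformly to this one, by (12) and uniqueness. They therefore enter a small ball around the maximum, on whose boundary $\nabla V_G$ points inward. So their end points are within distance one of $R\theta_i$, for all $G$ near $G_0$ and $\theta$ near $\theta_i$. Full support finishes the proof. ∎

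### A.4 Proofs of Theorem 3 and Corollary 4

Let $G_{n,k}(u)$ be $aZ_n(u,\hat h/h)$ with base point $m_k$, multiplied by a smooth cutoff in $hu$ that equals one for $|hu|\le1$ and vanishes for $|hu|\ge2$. Set $G_{n,k}=0$ if $\hat h/h\notin[1/2,2]$.

By (8), the $C^4$ norms of these fields on bounded sets are tight. The probability that the weighted $C^3$ norm over $\{|u|\ge R\}$ exceeds $\varepsilon$ is at most
$$C\sum_{z\in\mathbb Z^q,\ |z|\ge R/2}e^{-c\varepsilon^2|z|^{2\beta}}+Ch^{-q}e^{-cnh^q}.$$
Hence the fields are tight in $\mathbb B$. The derivative in $\alpha$ is also controlled by (8), so $\hat h/h$ may be replaced by one in finite-dimensional limits. The summands are $O((nh^q)^{-1/2})$, and covariances between different modes tend to zero. Lindeberg's theorem and (7) show that $(G_{n,k})_k$ converges in law to the independent noise terms of $(V_k)_k$.

By the extended Skorokhod representation (Kallenberg, 2002), the samples can be realized so that this convergence is almost sure. We may also arrange that $\hat h/h\in[1/2,2]$ and the event of Lemma 8 hold for all large $n$. By Theorem 2(b) and Fubini's theorem, the sets $B_{k,u}$ almost surely cover $\Omega_q$ up to a null set. Fix such an outcome on which Theorem 2(a) holds.

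By the bias bounds in the proof of Lemma 8, the gradient and Hessian of $h^{-2}\hat f(\mathtt{Exp}_{m_k}(h\,\cdot))$ converge locally uniformly to those of $V_k$. Around a local maximum $u$ of $V_k$, take a closed ball $D_u$ on which $\nabla^2V_k$ is negative definite. Then $\nabla V_k$ points strictly inward on its boundary. For large $n$, the rescaled KDE has exactly one critical point in $D_u$. It is a maximum and tends to $u$. This proves (a).

Let $x\in B_{k,u}$, and define $w_n$ by (11) with $r=h$. By (9), Lemma 9 applies with a constant $M$ independent of $n$. By (9) and (10), the curves $w_n$ are locally equicontinuous and bounded on $(-\infty,-S_0]$, and every subsequential limit is the restriction of an entrance solution in direction $\theta(x)$. Uniqueness and Grönwall's inequality give convergence to that solution, locally uniformly on $\mathbb R$.

So $w_n$ enters the interior of $D_u$ for large $n$, and by (9) it cannot leave $D_u$. Its accumulation points are critical, so the iteration converges to $\hat m_{k,u}$. This proves (b). Dominated convergence gives $P(\{\hat m=\hat m_{k,u}\}\,\triangle\,B_{k,u})\to0$, and the limits of the two losses follow.

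For Corollary 4, let $e$ be a unit vector spanning $E_k$, and put $I_k=\mathbf 1[U_k(e)\ne U_k(-e)]$. Theorem 2(c) gives $0<p_k<1$. ∎

### A.5 Proof of Theorem 5

Choose coordinates with $\theta(x)=e_1$, and write $u=(u_1,u_\perp)$. Put
$$v=\sqrt{2f(m)\sigma^2\log a},\qquad A=\frac{av}{\mu}=\frac{r_{n,k}}h,\qquad Y=\frac{Z_n}v,\qquad d(u)=-\frac{\Lambda u}{\mu A}.$$
Then $a\to\infty$ and $A=a^{1+o(1)}$. By (H), $hA\to0$ and $v=o(\sqrt{nh^q})$. We must show that the accumulation points of $u=h^{-1}\mathtt{Log}_m\,y$ are within $o_P(A)$ of $Ae_1$.

The idea is that the curve crosses about $A$ unit cells, and a cell at distance $\lambda A$ from the mode traps it with probability about $a^{-\lambda^2}$. These quantities balance at $\lambda=1$.

We identify sets of coordinates $u$ with their images on the sphere and write $Y^Q=Z_n^Q/v$. By (L2), there is $R\ge1$ such that $\Phi$ is supported in $\{|u|<R\}$ and, in the region $|u|=O(A)$, an observation affects the KDE only at distances less than $R$. Fix $\varepsilon\in(0,1/4)$.

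**Step 1: A deterministic trap.** Let $\kappa=1-\varepsilon/2$ and $\Psi=-\kappa\sigma^{-2}\partial_1(\Phi*\Phi)$. Then
$$\partial_1\Psi(u)=\kappa\sigma^{-2}\int\partial_1\Phi(z)\,\partial_1\Phi(z+u)\,dz.$$
This function has compact support and, by the Cauchy-Schwarz inequality, a strict global maximum $\kappa$ at the origin.

For $\lambda\in(1-\varepsilon,\kappa)$, put $W(u)=\Psi(u)-\lambda u_1$. The first axis is invariant under the gradient flow of $W$. The largest zero $s_*$ of $s\mapsto\partial_1W(se_1)$ is positive and tends to zero as $\lambda\uparrow\kappa$. On the axis the Hessian is diagonal, with entries
$$\partial_{ii}W(se_1)=-\kappa\sigma^{-2}s\int(\partial_1\partial_i\Phi)^2+O(s^2).$$
Fix $\lambda$ so close to $\kappa$ that $s_*<1$ and $s_*e_1$ is a nondegenerate maximum. The flow from $4Re_1$ converges to it along the axis.

Let $\mathcal T$ be the open unit neighborhood of the segment $[0,4R]e_1$. Apply Grönwall's inequality until the flow enters a small ball about $s_*e_1$ on whose boundary $\nabla W$ points inward. This gives $\delta_0>0$ with the following property: *a curve that starts at $4Re_1$, and whose velocity is within $4\delta_0$ of $\nabla W$ while it is in $\mathcal T$, never leaves $\mathcal T$.*

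Fix $\eta\in(0,\varepsilon)$ with $5\eta|\Lambda|/\mu\le\min\{\delta_0,1/2\}$.

**Step 2: Approach to the mode.** By (8) and a union bound, w.h.p. $|\nabla Z_n(u)|\le C\sqrt{\log(A+|u|)}$ for all $|u|\le1/h$. Hence $|\nabla Y(u)|\le C(1+|u|/A)^\beta$. By (9),
$$u'/(\mu A)=d(u)+\nabla Y(u)+o(1),\tag{16}$$
uniformly on $\{|u|\le M'A\}$ for each fixed $M'$. A critical point of $\hat f$ in this region satisfies $d(u)+\nabla Y(u)=o(1)$. Since $|d(u)|\ge|u|/A$, it has $|u|\le M_0A$, where $M_0\ge2$ does not depend on $M'$.

Lemma 9 applies to (11) with $r=hA$. Choose $S\ge S_0$ with $e^{\mu S}\ge8M_0$ and so large that (10) gives $|e^{-\mu S}w(-S)-e_1|\le\eta/8$. Until time $t_*=t_r-S$, the curve stays outside $\{|u|<4M_0A\}$. At time $t_*$ it satisfies $|u_\perp|\le\eta u_1/4$ and lies in the cone
$$\mathcal C=\{u:\ A/2\le u_1\le2e^{\mu S}A,\ |u_\perp|\le\eta u_1\}.$$

**Step 3: Poissonization.** Choose $c>0$ so that $O=\{f<f(x)-2c\}$ is nonempty. Stop the iteration if it enters $\{f<f(x)-c\}$. By Lemma 8, w.h.p. this never happens. For large $n$, the stopped polygon depends only on the observations outside $O$.

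Compare the law of those observations with their law for a Poisson sample of intensity $nf$. If $N_0$ is their number, the likelihood ratio is
$$\frac{\mathbb P(\mathrm{Poisson}(nP(O))=n-N_0)}{\mathbb P(\mathrm{Poisson}(n)=n)}\le C,$$
by Stirling's formula. The exceptional events in Steps 4, 6 and 7 depend only on these observations. We may therefore bound their probabilities for the Poisson sample.

**Step 4: The curve is nearly straight.** Let $\delta>0$ be small, and tile $\mathbb R^q$ by unit cubes. Call a cube $Q$ in $\{|u|\le4e^{\mu S}A\}$ *bad* if $\sup|\nabla Y^Q|>\delta$. Cubes are bad independently, each with probability at most $Ca^{-c\delta^2}$, by (8).

Choose an integer $N$ with $Nc\delta^2>q$. The probability that some ball of radius $\log a$ meets more than $N$ bad cubes is at most
$$CA^q\big((\log a)^qa^{-c\delta^2}\big)^{N+1}\to0.$$
Call the intersection of the complementary event with the events of Lemma 8 and Step 2 the *good event*. Outside the closed $R$-neighborhoods of bad cubes, $|\nabla Y|\le C_0\delta$, where $C_0$ depends only on $R$ and $q$. We require $C_0\delta\le\delta_0$.

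Work on the good event, and set $\ell=N(2R+q)/\delta$. Let $p_0=u(t_*)$, and let $p_{i+1}$ be the first later point of the curve at distance $\ell$ from $p_i$, if there is one. Suppose $p_i\in\mathcal C$. We claim that from $p_i$ until $p_{i+1}$, or forever if there is no $p_{i+1}$,
$$u(t)-p_i=s\,d(p_i)+O(\delta\ell)\quad\text{for some }s\ge0,\tag{17}$$
with an implied constant independent of $\delta$.

To prove this, follow the curve from $p_i$ up to time $t$. Whenever it meets the neighborhood of a bad cube, skip to its last visit to that neighborhood. At most $N$ pieces are skipped, with total displacement at most $\delta\ell$. On the remaining pieces, the normalized velocity (16) is $d(p_i)+O(\delta)$. If their normalized duration is $s$, then $u(t)-p_i=s\,d(p_i)+O(\delta s+\delta\ell)$. Since $|d(p_i)|\ge1/2$ and $|u(t)-p_i|\le\ell$, we have $s=O(\ell)$, and (17) follows.

In particular,
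$$p_{i+1}=p_i+\ell\,\big(d(p_i)/|d(p_i)|+O(\delta)\big).$$
After division by $A$, this is an Euler scheme with vanishing step for the unit vector field $-\Lambda w/|\Lambda w|$. Along the orbits of that field, $w_1$ decreases and $|w_\perp|/w_1$ does not increase. Take $\delta$ small in terms of $\eta$ and $S$. The discrete Grönwall inequality then shows that, after $t_*$, the curve stays in $\mathcal C$ until it reaches the level $u_1=A/2$, if it ever does.

Each complete step lowers $u_1$ by at least $\ell/2$. Hence, for any two times in this period,
$$|u(t)-u(t')|\le6\ell+2|u_1(t)-u_1(t')|.\tag{18}$$

**Step 5: Unexplored observations.** For $j\in(A/2,2M_0A]$, let $\pi_j$ be the first point of the stopped polygon in $\{|u|\le3M_0A,\ u_1\le j\}$. Say that level $j$ is *reached* if $\pi_j$ exists, lies in $\mathcal C$, and has first coordinate $j$. On the good event, this happens whenever the curve gets down to $u_1=j$ after $t_*$.

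Let $H_j$ be the union of the cubes contained in $\{|u|\le3M_0A-2R,\ u_1\le j-2R\}$. Let $\mathcal F_j$ be generated by the observations outside $H_j$. These $\sigma$-fields increase as $j$ decreases.

No iterate before $\pi_j$ uses an observation in $H_j$. Hence $\pi_j$ and the event that $j$ is reached are $\mathcal F_j$-measurable. The Poisson sample in $H_j$ is independent of $\mathcal F_j$. If $j$ is reached, $|u-\pi_j|=O(1)$ and $u_1\le j-4R$, then the ball of radius $R$ about $u$ lies in $H_j$.

**Step 6: The curve is trapped before level $(1-\varepsilon)A$.** Consider levels spaced $5R$ apart in $[\lambda A,(\lambda+\eta)A]$, in decreasing order. For a reached level $j$, put $z_j=\pi_j-4Re_1$. Call $j$ *clean* if it is reached and no bad cube outside $H_j$ is within distance $R$ of $z_j+\mathcal T$. This event is in $\mathcal F_j$. Call a clean level *successful* if
$$\sup_{z_j+\mathcal T}\big|\nabla Y^{H_j}-\nabla\Psi(\cdot-z_j)\big|\le\delta_0.\tag{19}$$
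This event is in $\mathcal F_{j-5R}$.

On $z_j+\mathcal T$ we have $|d+\lambda e_1|\le\delta_0$, by the choice of $\eta$. At a successful level, on the good event, the velocity (16) is thus within $4\delta_0$ of $\nabla W(\cdot-z_j)$. By Step 1, the curve never leaves $z_j+\mathcal T$.

We bound the conditional probability of success from below. Multiply the Poisson intensity by
$$1+\frac{v}{\sqrt{nh^q}}\,\phi(u-z_j),\qquad\phi=-\frac{\kappa\,\partial_1\Phi}{\sigma^2f(m)}.$$
This factor tends to one uniformly and differs from one only inside $H_j$. By (7), the mean of $Y^{H_j}(z_j+\cdot)$ under the new law tends in $C^1(\mathcal T)$ to $f(m)\,\Phi*\phi=\Psi$. Its fluctuations are $O_P(1/v)$, by (8). So (19) has probability $1-o(1)$ under the new law.

The relative entropy of the new law with respect to the old one is
$$\mathrm{KL}=(1+o(1))\,\tfrac12v^2f(m)\int\phi^2=(\kappa^2+o(1))\log a.$$
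Every event $F$ satisfies $\mathbb P_{\rm new}(F)\log(1/\mathbb P_{\rm old}(F))\le\mathrm{KL}+\log2$. Hence, given $\mathcal F_j$, a clean level is successful with probability at least $a^{-\kappa^2-o(1)}$, uniformly in $j$ and $\pi_j$.

Condition successively at the clean levels. For fixed $c_1>0$, the probability of at least $c_1A$ clean levels and no success is at most
$$\big(1-a^{-\kappa^2-o(1)}\big)^{\lfloor c_1A\rfloor}\longrightarrow0,$$
because $\kappa<1$.

Suppose that the good event holds and the curve gets down to level $\lambda A$. Then all the levels considered are reached. One bad cube spoils at most two of them. By (18), any $2N+1$ consecutive tubes and their $R$-neighborhoods lie in a ball of radius $\log a$, so one of these levels is clean. There are thus at least $c_1A$ clean levels for a fixed $c_1>0$.

Therefore, w.h.p., the curve either never reaches level $\lambda A$ or is trapped in one of the tubes. In both cases it stays in $\mathcal C\cap\{u_1\ge(1-\varepsilon)A\}$ forever after $t_*$.

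**Step 7: The curve does not stop early.** Work on the event just obtained. Suppose that an accumulation point $p$ has $p_1\ge(1+4\varepsilon)A$. It is a critical point, so Step 2 gives $p_1\le M_0A$ and
$$\partial_1Y(p)=p_1/A+o(1)\ge1+3\varepsilon.$$
The level $j=\lceil p_1+4R\rceil$ is reached. By (18), $p$ lies in the convex set
$$D_j=\{u:\ |u-\pi_j|\le6\ell+10R,\ u_1\le j-4R\}.$$
It remains to show that, w.h.p., $\sup_{D_j}\partial_1Y<1+3\varepsilon$ for every reached integer level $j$.

Condition on $\mathcal F_j$. The set $D_j$ is then fixed, and $Y$ has its unconditional law on it, by Step 5. By (8), there is $C_2$ such that $\sup_{D_j}|\nabla^2Y|\le C_2$ except with probability $a^{-2}$. Take an $(\varepsilon/C_2)$-net of $D_j$ with $O(1)$ points. At each of them, $\partial_1Z_n$ has variance $f(m)\sigma^2+o(1)$ and jumps of size $o(1/v)$. The scalar Bernstein inequality gives
$$\mathbb P\big(\partial_1Z_n(u)\ge(1+2\varepsilon)v\mid\mathcal F_j\big)\le a^{-(1+2\varepsilon)^2+o(1)}.$$
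Summing these bounds over the $a^{1+o(1)}$ integer levels gives $o(1)$.

Thus, w.h.p., every accumulation point satisfies $1-\varepsilon\le p_1/A\le1+4\varepsilon$ and $|p_\perp|\le\varepsilon p_1$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.6 Proof of Theorem 6

The preceding proofs apply along subsequences. In every regime $\hat m(x)\to m(x)$ in probability for almost every $x$. Since $\delta_n\to0$, pairs from different basins contribute $o_P(1)$ to the loss.

For (b), Theorem 3 shows that, for almost every pair in $B_k$,
$$|\hat m(x)-\hat m(x')|/h\to|U_k(\theta(x))-U_k(\theta(x'))|.$$
The limit is finite, so $\delta_n/h\to\infty$ suffices. Suppose instead that $\delta_n/h\le D$ along a subsequence. Apply Theorem 2(c) to two opposite directions. With positive probability, the limit exceeds $D$ on a fixed set of pairs of positive measure, so the loss does not tend to zero.

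For (c), Theorem 5 gives $|\hat m(x)-\hat m(x')|/r_{n,k}\to|\theta(x)-\theta(x')|$ in probability, for almost every pair in $B_k$. This limit is at most $2$, and it exceeds any given number below $2$ on a set of pairs of positive measure. The ratios $r_{n,k}/r_n$ do not depend on $n$. Both claims follow by bounded convergence.

For (a), if $\tau_n\to\infty$, then $U_k\equiv0$ in Theorem 3, and $\mathcal L_n(0)\to0$. Otherwise $\tau_n$ has a subsequence with a finite limit. Along it, (b) or (c) with $\delta_n=0$ shows that consistency fails. ∎
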